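# Coded Video Delivery to Asynchronous Viewers: Order-Optimal Rates and the Value of Knowing Demands in Advance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server delivers $N$ videos of $B$ chunks each over a shared link, to users that can each cache $M$ videos. Users arrive at different times, watch for different durations, and may buffer what they receive. We study worst-case demands, which may start at any chunk, in the limit of large chunks. For $1\le M\le N/8$ and every pattern of arrivals and viewing times, we determine the optimal average rate within universal constant factors, over all placement and delivery codes. If demands are revealed on arrival, slot-by-slot coded delivery is order optimal. If they are known in advance, a weaker condition is necessary and sufficient up to a constant: in every time interval, the link must be able to carry the $\lfloor N/(8M)\rfloor$ heaviest users that arrive in it. We achieve this with a binary linear scheme that aligns the signals of users who are never active together. The largest possible ratio between the two optimal rates is $\Theta(\log B/\log\log B)$. When viewing times are widely separated, any fixed number of concurrent viewers with known demands can be served at a rate approaching $1-M/N$, the rate of a single user.

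## I. Introduction

Caches at user devices allow one transmission to serve several different requests. If each of $K$ simultaneous users stores a fraction $M/N$ of the library, coded caching lowers the delivery rate from order $K$ to order $\min\{K,N/M\}$, even when the caches are filled independently at random [1], [2].

Video audiences are not simultaneous, and some viewers stay far longer than others. Yang, Mohammadi Amiri and Gündüz [3] brought both features into coded caching, through random arrivals and audience retention rates. Their server solves a separate coded caching problem in each time slot, and their lower bound is also derived slot by slot.

Other treatments of asynchrony include the request-merging rules of Niesen and Maddah-Ali [4]. Ghasemi and Ramamoorthy [5] study both an online problem and an offline problem, in which the requests are known beforehand. They optimize over XORs that active users can decode immediately, and note that this need not be information-theoretically optimal. Lampiris *et al.* [6] consider the total time needed to complete all the requests, and come within a factor 4.02 of the optimum without knowledge of the future.

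These schemes code only across users that have already arrived. We determine how much this restriction costs, and what the rate is without it. Our setting has worst-case demands with arbitrary starting chunks, large chunks, and receivers that may buffer the signals they hear. For $1\le M\le N/8$, let $k=\lfloor N/(8M)\rfloor$. We prove the following.

- **Demands known in advance.** For every schedule of arrivals and viewing times, the achievable sequences of per-slot rates are described, within a constant factor, by one inequality per time interval. Only the $k$ heaviest users arriving in the interval enter that inequality (Theorems 1 and 2). This is a coded caching counterpart of Horn's condition for deadline scheduling [7], in which every job in the interval counts.
- **Demands revealed on arrival.** For every schedule, the average rate of slot-by-slot delivery is within a constant factor of that of any code (Theorem 2).
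- **The gap.** The worst-case ratio of the two optimal rates is $\Theta(\log B/\log\log B)$ (Theorem 4). For a family of schedules with $K$ concurrent users and widely separated viewing times, the first rate tends to exactly $1-M/N$, while the second is close to $K$ if $K(M+2)\ll N$ (Theorem 3).

The constants in the general results are large and have not been optimized. We do not characterize the popularity-weighted rate of [3].

Several ingredients are borrowed. The placement and the basic XOR packets come from [2]. Cancelling a signal that repeats across slots is the idea of blind interference alignment [8]; see [9] for alignment in index coding. Geometrically growing video segments appear in [10]. The second moment calculation in Appendix B is a standard one for planted random sets, as in [11]. Our lower bounds remove users one at a time, as in [12].

Section II gives the model, Section III the scheme, and Section IV the lower bounds. Section V compares the two settings, and Section VI concludes. The remaining proofs are in the Appendices.

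*Notations:* We write $[i:j]=\{i,\dots,j\}$ and $[j]=[1:j]$. Logarithms are binary. Powers of 2 and of 8 may have negative integer exponents. A *dyadic interval* has the form $[j2^i,(j+1)2^i)$ with $i,j\in\mathbb Z$. A *$p$-random* subset of a finite set contains each element independently with probability $p$, and its law is $\pi_p$.

## II. System Model

The library has $N$ videos of $B$ chunks each. The $n=NB$ chunks are independent uniform strings of $F$ bits, listed cyclically as $W_0,\dots,W_{n-1}$. Sizes, rates and entropies are normalized by $F$. Let $\mu=M/N$.

A *schedule* is a finite nonempty set of users, in which user $u$ has an arrival slot $a_u$ and a viewing time $\ell_u\in[B]$. The user is *active* during its session $[a_u:a_u+\ell_u-1]\subseteq[T]$. The number of users active in slot $t$ is $K_t$.

In the placement phase, user $u$ stores a function $Z_u$ of the library, of size $\mu n+o(1)$, chosen without knowledge of the demands. Its demand is a starting chunk $d_u\in\mathbb Z_n$. Thus playback may start anywhere, and may run on into the next video.

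In slot $t$ the server sends $X_t$, which only the active users hear. For each $j\in[\ell_u]$, user $u$ must recover $W_{d_u+j-1}$ from $Z_u$ and $X_{a_u},\dots,X_{a_u+j-1}$. Buffered signals are not charged to the cache. The code may depend on the schedule and on shared randomness. As usual, the decoders are told the demands, at negligible cost.

In an *offline* code, $X_t$ may depend on all the demands. In an *online* code, it may depend only on the demands of users with $a_u\le t$.

**Definition 1.** A *rate profile* $(R_1,\dots,R_T)$ is achievable if there are codes with $X_t$ of size at most $R_t+o(1)$, whose error probability vanishes as $F\to\infty$ for every demand vector. The infimum of $\frac1T\sum_tR_t$ over achievable profiles is denoted by $R^*_{\rm off}$ for offline codes, and by $R^*_{\rm on}$ for online codes.

Except in Theorem 3 and Remarks 3 and 4, we assume $1\le M\le N/8$ and set
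$$k=\lfloor 1/(8\mu)\rfloor\ge 1/(16\mu).$$

For an interval $I$ of slots, let $R(I)=\sum_{t\in I}R_t$. If $a_u\in I$, let $m_u(I)$ be the number of slots of $I$ in which $u$ is active. Otherwise let $m_u(I)=0$. Define
$$\Gamma(I)=\max_{|G|\le k}\ \sum_{u\in G}m_u(I),$$
where $G$ ranges over sets of users, and
$$\Phi=\frac1T\max_{\mathcal P}\sum_{I\in\mathcal P}\Gamma(I),\qquad \Psi=\frac1T\sum_{t=1}^T\min\{K_t,k\},$$
where $\mathcal P$ ranges over partitions of $[T]$ into intervals. We will show that $R^*_{\rm off}=\Theta(\Phi)$ and $R^*_{\rm on}=\Theta(\Psi)$.

**Remark 1.** Our placement does not depend on the schedule. The bounds can therefore be averaged over any distribution of schedules, such as one generated by random arrivals and an audience retention curve.

## III. Aligned Coded Caching (ACC)

### A. Placement Phase

Each user stores each library bit independently with probability $\mu$, as in [2]. All classifications of bits below have finitely many classes, independently of $F$. We use the law of large numbers for their sizes and suppress the resulting $o(F)$ terms.

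### B. Example

Suppose that user 1 is active in slot 1, user 2 in slot 2, and user 3 in both. User $i$ needs a bit $b_i$, where $b_3$ is due in slot 2. User 1 has cached $b_2$ and $b_3$, user 2 has cached $b_1$, and user 3 has none of these bits. Immediately decodable XORs among active users require three transmissions. Two are enough:
$$X_1=b_1\oplus b_2\oplus b_3,\qquad X_2=b_1\oplus b_2 .$$

Combining $b_1$ and $b_2$ saves nothing for users 1 and 2, who never meet. However, it makes their signals identical, so that user 3 can cancel them.

ACC applies this at all time scales at once. A user removes the signals of longer sessions with its cache. It removes those of shorter sessions because they have been aligned into a space of small dimension.

### C. Delivery Phase

Fix a profile satisfying
$$R(I)\ge\Gamma(I)\quad\text{for every interval } I\subseteq[T].\tag{1}$$
Let $\tau_t=R_1+\dots+R_t$, and let slot $t$ occupy the interval $[\tau_{t-1},\tau_t)$ of *link time*. A scheme has *speed* $\lambda$ if it sends $\lambda$ chunks per unit of link time, and hence $\lambda R_t$ chunks in slot $t$.

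*1) Jobs.* User $u$ arrives at link time $\alpha_u=\tau_{a_u-1}$. Its $j$th chunk is due at $\alpha_u+\delta_u(j)$, where $\delta_u(j)=R([a_u:a_u+j-1])\ge j$.

For each $\sigma\in\{1,2,4,\dots\}$ with $\sigma\le\ell_u$, form a segment from the requested chunks numbered $\sigma,\dots,\min\{2\sigma-1,\ell_u\}$. Let $w$ be the largest power of 8 with $3w\le\delta_u(\sigma)$. The segment's *window* is the first dyadic interval of length $w$ that starts at or after $\alpha_u+w$. It ends before the segment is due.

Merge the segments of $u$ that have the same window into one *job*. Pad the job with zeros to size $2\sigma$, where $\sigma$ belongs to its last segment. Job $v$ has an owner $o(v)$, a size $s_v$, and a window $I_v$ of length $w_v$. It suffices to deliver each job to its owner within its window. By construction:

- **(J1)** The sizes of one user's jobs are distinct powers of 2.
- **(J2)** Windows are dyadic, and the ratio of any two window lengths is a power of 8. The jobs of user $u$ have distinct window lengths and satisfy $I_v\subseteq[\alpha_u+w_v,\alpha_u+3w_v)$. In particular, their windows are disjoint and occur in order of length.

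**Lemma 1.** For every dyadic interval $J$, the jobs with $I_v\subseteq J$ and $s_v>800\mu|J|$ have total size at most $100|J|$.

*Proof:* See Appendix A. ∎

Delivery proceeds in rounds, which share the link. A *label* of a bit is a set of users, all of whom know that bit. One round is described by the next lemma.

**Lemma 2.** Let $\epsilon=1/32$, and let $q<1/8$ be a power of 2. Suppose that the jobs satisfy (J1) and (J2), that the bits of each job have independent $8q$-random labels, and that
$$\sum_{v:\ I_v\subseteq J,\ s_v>\epsilon q|J|}s_v\le\epsilon|J|\quad\text{for every dyadic }J.\tag{2}$$
Then a binary linear scheme of speed 3 delivers at least three quarters of every job within its window, with probability tending to one. Which bits are delivered depends only on the labels.

Steps 2) to 5) prove Lemma 2. Divide link time into dyadic *cells* of length $\theta=\min_vw_v$, and put $\rho_v=s_v/w_v$.

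*2) Thin jobs.* A job is *thin* if $\rho_v\le 8q$. Spread each thin job evenly over the cells of its window. Each user then has at most $8q\theta$ to receive per cell.

In each cell, and for each nonempty set $G$ of users, send the zero-padded XOR over $u\in G$ of the bits scheduled for $u$ whose label agrees with $G$ outside $u$. This packet has size at most $\theta\pi_{8q}(G)$, and every member of $G$ can extract its part. Hence speed 1 delivers all thin jobs.

For the rest of the proof of Lemma 2, "job" means a job that is not thin. Taking $J=I_v$ in (2) gives $\rho_v\le\epsilon$.

*3) Lanes and listeners.* The *level* of job $v$ is $L_v=s_v/q$. It is a power of 2, and $L_v>8w_v$. Write
$$z\prec v\quad\text{if}\quad I_z\subseteq I_v\ \text{ and }\ L_z\le\epsilon w_v .$$
This is a strict partial order, and $z\prec v$ implies $w_z<w_v$ and $L_z<L_v$.

A *lane* is a set $A$ of jobs. Let $P(A)$ be its probability when each job $v$ is included independently with probability $\rho_v$. In every cell $c$, reserve $2\Delta_A$ bits for lane $A$, where $\Delta_A=P(A)\theta F$. This uses speed 2 in total.

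Job $v$ *listens* at $(A,c)$ if

- $v\in A$ and $c\subseteq I_v$, and
- every other $z\in A$ with $c\subseteq I_z\subseteq I_v$ satisfies $z\prec v$.

The windows containing $c$ are nested. Therefore the listeners at $(A,c)$ form a chain under $\prec$, and have distinct levels.

*4) Alignment.* Fix a level $L$. A *block* is a dyadic interval of length $L$ that contains the window of a level-$L$ job. Draw a lane $A$ from $P$ and, independently for each block $J$, a uniform cell $c_J\subseteq J$. For a level-$L$ job $v$ with window in $J$, define the event
$$C_v=\{v\in A,\ c_J\subseteq I_v\},\qquad \Pr(C_v)=\rho_vw_v/L=q .$$
Let $S_v$ be the set of owners of the jobs $z\prec v$ that listen at $(A,c_J)$.

Call a random set *$p$-sparse* if it can be coupled with a $p$-random set that contains it.

**Lemma 3.** Using additional coin tosses, one can define events $E_v\subseteq C_v$, for the jobs $v$ of level $L$, with the following properties. Here $J$ is the block of $v$.

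(a) On $E_v$, job $v$ listens at $(A,c_J)$. In particular, the events $E_v$ of one block are disjoint.

(b) $\Pr(E_v\mid C_v)\ge1-3\epsilon$.

(c) For each block $J'$, let $Q_{J'}=\{o(y)\}\cup S_y$ if $E_y$ holds for a job $y$ of that block, and $Q_{J'}=\emptyset$ otherwise. Let
$$Q^v=S_v\cup\bigcup_{J'\ne J}Q_{J'}\ \text{ on }E_v,\qquad Q^v=\emptyset\ \text{ otherwise}.$$
Conditionally on $C_v$, the set $Q^v$ is $8q$-sparse.

*Proof:* See Appendix B. ∎

A *type* $\omega$ is an outcome of this experiment. It records $A$, the cells $c_J$, and which events $E_v$ hold. For each type, create $LF\Pr(\omega)$ binary *symbols* of level $L$, initially zero. The total number of symbols does not depend on the number of blocks.

The symbols whose type lies in $C_v$ number $qLF=s_vF$, which is the number of bits of $v$. By the coupling in (c), we can match the bits of $v$ to these symbols so that the label of each bit contains the set $Q^v$ of its symbol. XOR the bit into its symbol if the type lies in $E_v$. Do this for every job of every level.

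Consider a symbol whose type lies in $E_v$. Its bit from $v$ has a label containing $S_v$. Its other bits come from other blocks, so their labels contain $Q_J=\{o(v)\}\cup S_v$. Thus:

- **(S1)** The owner of $v$ can extract its bit from the symbol.
- **(S2)** Every user in $S_v$ can compute the symbol from its cache.

*5) Superposition.* Suppose that $v$ listens at $(A,c)$. Let $\mathbf b_v(A,c)$ list the symbols of level $L_v$ whose type has lane $A$, has cell $c$ in the block of $v$, and lies in $E_v$. There are at most $L_vF\cdot P(A)\theta/L_v=\Delta_A$ of them. The server sends
$$X(A,c)=\sum_{v\text{ listens at }(A,c)}\mathbf G_v(A,c)\,\mathbf b_v(A,c)\ \in\ \mathbb F_2^{2\Delta_A}.\tag{3}$$
We choose the matrices in increasing order of level.

Fix $A$ and $v\in A$, and let $c_1,c_2,\dots$ be the cells where $v$ listens, in time order. By (S2), the owner of $v$ can subtract from $X(A,c_i)$ every term of higher level.

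Let $\mathbf n_i$ be the sum of the terms of lower level. These come from jobs $z\prec v$. So $\mathbf n_i$ is a linear function, already fixed, of the vector $\mathbf y$ of all lane-$A$ symbols of level at most $\epsilon w_v$. Since levels are powers of 2,
$$\dim\mathbf y\le2\epsilon w_vP(A)F=2\epsilon(w_v/\theta)\Delta_A .$$
Regard $\mathbf y$ as a free variable, and set
$$V_i=\{\mathbf n_i(\mathbf y):\ \mathbf n_1(\mathbf y)=\dots=\mathbf n_{i-1}(\mathbf y)=0\}.$$
Then $\sum_i\dim V_i\le\dim\mathbf y$. Call $c_i$ *bad* if $\dim V_i>\Delta_A$. At most a fraction $2\epsilon$ of the cells of $I_v$ are bad.

At a bad cell, set $\mathbf G_v(A,c_i)=0$. At any other cell, choose $\mathbf G_v(A,c_i)$ injective, with image meeting $V_i$ only in zero. This is possible in dimension $2\Delta_A$.

Suppose that the owner of $v$ knows $\mathbf n_1,\dots,\mathbf n_{i-1}$. These determine $\mathbf n_i$ modulo $V_i$. If $c_i$ is not bad, the owner therefore recovers $\mathbf b_v(A,c_i)$, and then $\mathbf n_i$. If $c_i$ is bad, it observes $\mathbf n_i$ directly. By induction and (S1), it obtains its bits at every listening cell that is not bad.

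A bit of $v$ is lost only if its symbol's type is outside $E_v$ or points to a bad cell. Given $C_v$ and $A$, the cell is uniform in $I_v$. The lost fraction is thus at most $3\epsilon+2\epsilon<1/4$. This proves Lemma 2. ∎

### D. Average Delivery Rate

**Theorem 1.** Let $1\le M\le N/8$ and $c_0=2^{23}$. For every schedule and every profile satisfying (1), the profile $(c_0R_1,\dots,c_0R_T)$ is achievable offline, with the placement of Section III-A and binary linear delivery. Consequently,
$$R^*_{\rm off}\le c_0\Phi .$$

*Proof:* Let $h$ be the power of 2 in $(\mu/4,\mu/2]$. For round $i\ge1$, set
$$8q_i=2^{1-i}h,\qquad\lambda_i=2^{21-i}.$$
Since $\sum_i8q_i\le\mu$, we can give each bit independent labels, one $8q_i$-random label per round, whose union lies in the set of users caching that bit. Padding bits are known to everyone and are labelled in the same way.

Suppose that job $v$ has remaining size $4^{1-i}s_v$ before round $i$. The remaining bits were selected using earlier labels only, so their round-$i$ labels are still independent and $8q_i$-random. Stretch link time by the factor $\lambda_i$. Properties (J1) and (J2) still hold.

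In terms of the original sizes and lengths, the jobs counted in (2) have $s_v>2^{12}h|J|>800\mu|J|$. By Lemma 1, their remaining size is at most $4^{1-i}\cdot100|J|\le\epsilon\lambda_i|J|$. So Lemma 2 applies. At speed $3\lambda_i$ in the original link time, it reduces every job to size $4^{-i}s_v$, where we ignore any excess delivered.

After finitely many rounds, the remainders can all be sent uncoded, within their windows, at total speed 1. The overall speed is at most $3\cdot2^{21}+1<c_0$.

For the last claim, let $g_t$ be the maximum of $\sum_I\Gamma(I)$ over partitions of $[t]$ into intervals, with $g_0=0$. Since $g_b\ge g_{a-1}+\Gamma([a:b])$, the profile $R_t=g_t-g_{t-1}$ satisfies (1). Its sum is $T\Phi$. ∎

**Remark 2.** If the constant is doubled, demands need only be known $B$ slots ahead. Group the users into arrival periods of $B$ slots. Apply Theorem 1 to each group, with the profile restricted to the $2B$ slots from the start of its period.

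## IV. Lower Bound

The following bounds allow arbitrary placement and delivery, including coded placement that is designed for the schedule.

**Theorem 2.** Let $1\le M\le N/8$. For every schedule:

(a) Every profile achievable offline satisfies $R(I)\ge\frac34\Gamma(I)$ for all intervals $I$.

(b) $R^*_{\rm on}\ge\Psi/18$.

*Proof:* See Appendix C. ∎

Applying the delivery scheme of [2] separately in each slot is an online scheme. Its rate in slot $t$ is at most
$$\frac{1-\mu}{\mu}\left(1-(1-\mu)^{K_t}\right)\le\min\{K_t,1/\mu\}\le16\min\{K_t,k\}.$$
Together with Theorems 1 and 2, this gives both characterizations.

**Corollary 1.** For $1\le M\le N/8$ and every schedule,
$$\tfrac34\,\Phi\le R^*_{\rm off}\le2^{23}\,\Phi,\qquad\tfrac1{18}\,\Psi\le R^*_{\rm on}\le16\,\Psi .$$

## V. Comparison of Online and Offline Delivery

The *tiered schedule* $\mathcal H(K,r)$ has $T=r^{K-1}$ slots. For each $i\in[0:K-1]$, split $[T]$ into consecutive intervals of length $r^i$, and make each interval the session of one user of *tier* $i$. Exactly $K$ users are active in every slot. Here a simpler form of ACC gives an exact limit.

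**Theorem 3.** Let $0<M<N$, let $K,g\ge2$ be integers, and let $B=g^{2(K-1)}$. For the schedule $\mathcal H(K,g^2)$,
$$1-\mu\le R^*_{\rm off}\le1-\mu+\frac Kg+\frac{2K}{\mu g^2}+K^2(1-\mu)^g,\tag{4}$$
whereas
$$R^*_{\rm on}\ge K\left(1-\frac{K(M+2)}N\right).\tag{5}$$
In particular, $R^*_{\rm off}\to1-M/N$ as $g\to\infty$.

*Proof:* See Appendix D. ∎

**Remark 3.** This separation does not depend on arbitrary starting chunks. Suppose that tier $i$ chooses from its own catalogue of videos, which are watched from the beginning and abandoned after $r^i$ chunks, with $r=g^2$. This is a video-dependent retention pattern of the kind allowed in [3]. Let each catalogue contain $N_0B$ watched chunks, and let each cache hold a fraction $\mu$ of all the watched chunks. Then the upper bound in (4) is unchanged, and the online rate is at least $K(1-K^2\mu-2K/N_0)$; see Appendix D.

**Remark 4.** For the tiered schedule, partial foresight is enough. Suppose that each tier's demands lie in a list of $D$ trending items, announced after the placement. A server that learns individual demands only on arrival then achieves the upper bound in (4), with $2K/(\mu g^2)$ replaced by $2KD/g^2$; see Appendix D.

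**Theorem 4.** For $B\ge16$, the supremum of $R^*_{\rm on}/R^*_{\rm off}$, over all schedules and all $N,M$ with $1\le M\le N/8$, is
$$\Theta\!\left(\frac{\log B}{\log\log B}\right).$$
Moreover, for $k\ge2$ and $B\ge2^{k-1}$, the schedule $\mathcal H(k,2)$ has $R^*_{\rm on}=\Theta(N/M)$ and $R^*_{\rm off}=O(\log(N/M))$.

*Proof:* See Appendix E. ∎

## VI. Conclusions

For worst-case demands and $1\le M\le N/8$, we have characterized the online and offline rates of asynchronous coded video delivery within constant factors, for every pattern of arrivals and viewing times. When demands cannot be predicted, coding across slots improves the average rate by at most a constant factor. When they are known, differences in viewing time give an additional coding gain, which is unbounded. Good constants, practical chunk sizes, and the offline rate under arbitrary popularity and retention distributions remain open.

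## Appendix A: Proof of Lemma 1

For each user $u$ that owns one of the jobs in question, select its largest such job $v$, and write $s_v=2\sigma_u$. The choice of window gives
$$\inf I_v-2w_v<\alpha_u\le\inf I_v-w_v,\qquad\delta_u(\sigma_u)<24w_v .$$
Hence $[\alpha_u,\alpha_u+\delta_u(\sigma_u)]$ lies in $[\inf J-2|J|,\ \sup J+22|J|]$.

Let $I$ be the smallest interval of slots containing the first $\sigma_u$ active slots of each of these users. Then $m_u(I)\ge\sigma_u$, and $\Gamma(I)\le R(I)\le25|J|$.

Each $\sigma_u$ exceeds $400\mu|J|\ge25|J|/k$. So there are fewer than $k$ such users, and $\sum_u\sigma_u\le\Gamma(I)\le25|J|$. By (J1), the jobs in question owned by $u$ have total size less than $4\sigma_u$. ∎

## Appendix B: Proof of Lemma 3

We first give a criterion for sparsity.

**Lemma 4.** Let $S$ be a random subset of a finite set, and let
$$\eta=\sum_{G\ne\emptyset}q^{-|G|}\Pr(G\subseteq S)^2 .$$
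Using additional randomness, one can define an event $E$ with $\Pr(E)\ge1-\frac12\sqrt\eta$, such that the set equal to $S$ on $E$, and empty otherwise, is $q$-sparse.

*Proof:* Let $S^+$ be the union of $S$ and an independent $q$-random set. Its density with respect to $\pi_q$ is $f(G)=\mathbb E[q^{-|S|}\mathbf 1\{S\subseteq G\}]$. If $S'$ is an independent copy of $S$, then
$$\mathbb E_{\pi_q}f^2=\mathbb E\,q^{-|S\cap S'|}=\sum_G(1/q-1)^{|G|}\Pr(G\subseteq S)^2\le1+\eta .$$
Let $E$ occur with conditional probability $\min\{1,1/f(S^+)\}$. Then
$$\Pr(E^c)=\tfrac12\mathbb E_{\pi_q}|f-1|\le\tfrac12\sqrt\eta,\qquad\Pr(E,\ S^+=G)\le\pi_q(G).$$
On $E^c$, redraw $S^+$ from the unused mass of $\pi_q$. The resulting set is $q$-random and contains $S$ on $E$. ∎

Fix a job $v$ of level $L$ in block $J$, and condition on $C_v$. The cell $c_J$ is then uniform in $I_v$, and the other jobs enter $A$ independently with their original probabilities.

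*Step 1: $v$ usually listens.* If it does not, some $z\in A\setminus\{v\}$ has $c_J\subseteq I_z\subseteq I_v$ and $s_z>\epsilon qw_v$. For a given such $z$, this has probability $\rho_zw_z/w_v=s_z/w_v$. By (2), the total probability is at most $\epsilon$.

*Step 2: chains.* If $G\subseteq S_v$ and $|G|=j\ge1$, then $G$ is the set of owners of a chain of listeners $z_1\succ\dots\succ z_j$ below $z_0=v$. A fixed chain consists of listeners with probability at most
$$\frac{w_{z_j}}{w_v}\prod_{i=1}^j\rho_{z_i}=\prod_{i=1}^j\frac{s_{z_i}}{w_{z_{i-1}}}.\tag{6}$$

We claim that two chains with the same set of owners coincide, except possibly in their last job. By (J2), a user owns at most one job of each chain. Take points $t$ and $t'$ in the smallest windows of the two chains, ordered so that $t\le t'$.

Suppose that a user owns $z$ in the first chain and $z'\ne z$ in the second. Then (J2) gives $w_{z'}\ge8w_z$ and
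$$\tfrac58w_{z'}<t'-t<3w_{z'} .$$
Distinct window lengths differ by a factor of at least 8, so this determines $w_{z'}$. Lengths within a chain are distinct, so there is at most one such user.

A job common to both chains has a window containing both $t$ and $t'$. That window cannot lie inside $I_z$ or $I_{z'}$, which are disjoint. So every common job lies above both $z$ and $z'$, which proves the claim.

*Step 3: the second moment.* For a job $y$, define
$$\beta(y)=\frac1q\sum_u\Bigg(\sum_{z\prec y,\ o(z)=u}\frac{s_z}{w_y}\Bigg)^2 .$$
For distinct powers of 2, the square of the sum is at most three times the sum of the squares. So (J1) gives $\beta(y)\le3\sum_{z\prec y}s_z^2/(qw_y^2)$.

For a level $L'\le\epsilon w_y$, split $I_y$ into dyadic intervals of length $L'$ and apply (2) to each. The level-$L'$ jobs inside $I_y$ have total size at most $\epsilon w_y$, and each has size $qL'$. Therefore
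$$\beta(y)\le\frac3{qw_y^2}\sum_{L'\le\epsilon w_y}qL'\cdot\epsilon w_y\le6\epsilon^2 .$$

By (6) and the claim,
$$\sum_{|G|=j}q^{-j}\Pr(G\subseteq S_v\mid C_v)^2\le\sum_{v\succ z_1\succ\dots\succ z_{j-1}}\beta(z_{j-1})\prod_{i=1}^{j-1}\frac{s_{z_i}^2}{qw_{z_{i-1}}^2}\le(6\epsilon^2)^j .$$
The last inequality sums over $z_{j-1},\dots,z_1$ in turn, using $\sum_{z\prec y}s_z^2/(qw_y^2)\le\beta(y)$.

So Lemma 4 applies to $S_v$, conditionally on $C_v$, with $\eta\le7\epsilon^2$. Its event $E$ fails with probability less than $2\epsilon$. Use independent additional randomness for different jobs, and set
$$E_v=C_v\cap E\cap\{v\text{ listens at }(A,c_J)\}.$$
With Step 1, this proves (a) and (b).

*Step 4: combining the blocks.* Let $\mathcal U_J$ be the set of owners of jobs of level at most $L$ with windows in $J$. Let $\tilde S_v$ equal $S_v$ on $E_v$ and be empty otherwise. By Step 3, given $C_v$, the set $\tilde S_v$ is a $q$-sparse subset of $\mathcal U_J$.

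We show that, unconditionally, $Q_J$ is a $3q$-sparse subset of $\mathcal U_J$. By (2), block $J$ has at most $\epsilon/q$ jobs of level $L$, and by (J1) their owners are distinct. Their events $E_y$ are disjoint, and $\Pr(C_y)=q$. So $Q_J$ can be generated as follows.

1. Select at most one of these jobs, each with probability $q$.
2. If $y$ is selected, run the experiment conditioned on $C_y$, and output $\{o(y)\}\cup S_y$ if $E_y$ holds.
3. In all other cases, output $\emptyset$.

The selection can be made by scanning the jobs in order, accepting each with conditional probability at most $q/(1-\epsilon)\le2q$. The selected owner therefore lies in a $2q$-random set. Whichever $y$ is selected, $\tilde S_y$ lies in a set with law $\pi_q$. This law does not depend on $y$, so the second set can be taken independent of the first. Their union shows that $Q_J$ is $3q$-sparse.

Whether a job listens depends only on the jobs whose windows lie inside its own. Hence the variables of different blocks are independent, also after conditioning on $C_v$.

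Finally, a job of level at most $L$ has window length less than $L/8$. By (J2), all such windows of user $u$ lie in $[\alpha_u,\alpha_u+3L/8)$. So each user belongs to at most two of the sets $\mathcal U_{J'}$. It follows that, given $C_v$, the set $\tilde S_v\cup\bigcup_{J'\ne J}Q_{J'}$ is $6q$-sparse. It contains $Q^v$, which proves (c). ∎

## Appendix C: Proof of Theorem 2

We condition on the shared randomness and omit the $o(1)$ terms from Fano's inequality. Entropies are computed for fixed demands, and then averaged over independent uniform demands.

We use Shearer's inequality [13]: if each index belongs to $m$ members of a family of index sets, then the joint entropies of these sets sum to at least $m$ times the total joint entropy. Let $D_u$ consist of the first $m$ chunks requested by $u$, and let $V$ be a function of the library that does not depend on $d_u$. Applying the inequality to the $n$ cyclic shifts, conditionally on $V$, gives
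$$\mathbb E_{d_u}H(D_u\mid V)\ge m\left(1-\frac{H(V)}n\right).\tag{7}$$

Write $X_I$ for the signals sent in $I$, and take $m=m_u(I)$. Then $(X_I,Z_u)$ determines $D_u$, so for any $V$,
$$H(X_I\mid V)\ge H(D_u\mid V,Z_u)+H(X_I\mid V,Z_u,D_u).\tag{8}$$

*Part (a).* Apply (8) successively to the at most $k$ users attaining $\Gamma(I)$. Each $D_u$ is conditioned on caches and on other users' requests, of total entropy at most $k(\mu n+B)\le2k\mu n\le n/4$. By (7), $R(I)\ge\frac34\Gamma(I)$.

Part (b) needs two lemmas. The first holds for every cache size.

**Lemma 5.** Consider a set of users of which at most $K$ are active in any slot. Give each of them an interval $J_u\ni a_u$ of at most $B$ slots, so that any two of these intervals are nested or disjoint. Every online code satisfies
$$\left(1+\frac KN\right)\sum_tR_t\ge\sum_um_u(J_u)-K\left(\mu+\frac1N\right)\sum_u|J_u| .$$

*Proof:* Put $R_t=0$ outside $[T]$. It suffices to treat the users within one maximal interval $J^\circ$, and then to sum. Write $m_u=m_u(J_u)$, let $D_u$ be the first $m_u$ chunks requested by $u$, and let $\nu_u=|\{u':J_{u'}\supseteq J_u\}|$.

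For an interval $J$ of the family, let $V_J$ consist of

- the signals sent in $J^\circ$ before $J$, and
- the pairs $(Z_u,D_u)$ with $J_u\supsetneq J$.

Starting from $H(X_J\mid V_J)$, apply (8) to each user with $J_u=J$. By the chain rule in time order, the remaining term is at least $\sum_{J'}H(X_{J'}\mid V_{J'})$, where $J'$ runs over the maximal intervals of the family strictly inside $J$. Recursing from $J^\circ$ gives
$$R(J^\circ)\ge\sum_uH(D_u\mid V^u).$$
Here $V^u$ consists of signals sent in $J^\circ$ before $J_u$, at most $\nu_u$ caches, and fewer than $\nu_u$ requests of other users.

Because the code is online, $V^u$ does not depend on $d_u$. So (7) yields
$$R(J^\circ)\ge\sum_um_u\left(1-\frac{R(J^\circ)}n-\nu_u\Big(\mu+\frac1N\Big)\right).$$
At most $K$ of the users are active per slot. Hence $\sum_um_u\le KB$, and
$$\sum_um_u\nu_u=\sum_{u'}\ \sum_{u:J_u\subseteq J_{u'}}m_u\le K\sum_{u'}|J_{u'}| .$$
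Substituting these two bounds proves the lemma. ∎

**Lemma 6.** Every schedule contains a set of users, at most $k$ of which are active in any slot, whose total viewing time is at least $T\Psi/2$.

*Proof:* Take a minimal set that has at least $\min\{K_t,k\}$ active users in each slot $t$. Its total viewing time is at least $T\Psi$.

Suppose that $2k+1$ of its users are active in one slot. One of them is neither among the $k$ earliest to arrive nor among the $k$ latest to leave. That user could be removed, contradicting minimality. So at most $2k$ are active at once, and greedy colouring in arrival order splits the set into $2k$ classes of disjoint sessions. Keep the $k$ classes of largest total length. ∎

*Part (b).* Take the users from Lemma 6. Shift the dyadic grid of slots by a uniform integer modulo $2^{\lfloor\log B\rfloor}$. Let $J_u$ be the interval of the shifted grid that contains $a_u$ and has length $2^{\lfloor\log\ell_u\rfloor}>\ell_u/2$. Then $m_u(J_u)$ is uniform on $\{1,\dots,|J_u|\}$.

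Average Lemma 5 over the shift, using $k/N\le1/8$ and $k(\mu+1/N)\le1/4$:
$$\frac98\sum_tR_t\ge\left(\frac12-\frac14\right)\sum_u|J_u|\ge\frac18\sum_u\ell_u\ge\frac{T\Psi}{16}.$$
Thus $R^*_{\rm on}\ge\Psi/18$. ∎

## Appendix D: Proof of Theorem 3

*Lower bounds.* Each slot is the whole session of a tier-0 user, so (7) and (8) give $R_t\ge1-\mu$. For (5), apply Lemma 5 to all the users, with $J_u$ equal to the session of $u$. Both sums over $u$ equal $KT$, and $(1-x)/(1+y)\ge1-x-y$ for $x,y\ge0$.

*Upper bound.* Put $r=g^2$. For a set $G\ni u$ of users, let $D_{u,j,G}$ be the bits of the $j$th chunk requested by $u$ that are cached by exactly $G\setminus\{u\}$. Its size is $\frac{1-\mu}\mu\pi_\mu(G)$. For each tier $i$ and each $j\in[r^i]$, form the packets
$$Y_{i,j,G}=\bigoplus_{u\in G\text{ of tier }i}D_{u,j,G}.$$
These have three properties.

- The packets of tier $i$ have total size at most $r^i/\mu$.
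- A tier-$i$ user $u$ recovers its $j$th chunk from the packets $Y_{i,j,G}$ with $G\ni u$. These have total size $1-\mu$.
- Any member of $G$ from another tier can compute $Y_{i,j,G}$.

Assign the packets needed by each tier-0 user to its slot. For each user $u$ of tier $i\ge1$, divide its session into $g$ equal periods, and proceed as follows.

1. When $u$ arrives, send separately all packets of all lower tiers, and the chunks that $u$ needs in its first period. This costs at most $2r^{i-1}/\mu+r^i/g$.
2. Take a packet $Y_{i,j,G}$ that $u$ needs in period $p+1$. Spread it evenly over those slots of period $p$ in which all the active users of lower tiers belong to $G$. If there is no such slot, send it separately when $u$ arrives.

When the packets are weighted by size, $G\setminus\{u\}$ is $\mu$-random. To find a suitable slot, choose a member of $G$ among the $g$ tier-$(i-1)$ users of the period, then one among the $r$ users of the next tier within that session, and so on. This fails with probability at most $K(1-\mu)^g$.

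Permutations of sibling sessions act transitively on the slots of a period and preserve $\pi_\mu$. So all slots of the period receive the same amount for $u$, which is at most $1-\mu$.

Each slot now has $K$ strings, one per tier, each of size at most $1-\mu$. Send their zero-padded XOR. An active user knows the strings of lower tiers from step 1. It can compute those of higher tiers, since it belongs to every set $G$ that they involve. Hence it obtains its own string.

The separate transmissions add at most $2/(\mu r)+1/g+K(1-\mu)^g$ to the average rate for each tier. This proves (4). ∎

*Remark 3.* The scheme applies unchanged when only the watched chunks are cached. Within a catalogue, the possible requests partition its $N_0B$ chunks, so (7) holds with $N_0B$ in place of $n$. In the proof of Lemma 5 we now have $H(V^u)\le R(J^\circ)+K(\mu KN_0B+B)$, which gives the stated bound.

*Remark 4.* Use $D_{u,j,G}$ in place of $Y_{i,j,G}$. In step 1, replace the packets of the lower tiers by their listed items, at cost at most $2Dr^{i-1}$. Decoding is as before, and no future demand is used.

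## Appendix E: Proof of Theorem 4

By Corollary 1, it suffices to compare $\Psi$ with $\Phi$.

*Upper bound.* Take a profile that satisfies (1) and has sum $T\Phi$, as in the proof of Theorem 1. Take the users from Lemma 6, and let $\kappa=\sqrt{\log B}\ge2$. The session of $u$ has link-time length $\delta_u=\delta_u(\ell_u)$.

At most $k$ of these users are active at once, so $\sum_u\delta_u\le kT\Phi$. Hence the users with $\delta_u>k\ell_u/(4\kappa)$ have total viewing time at most $4\kappa T\Phi$.

Divide the other users into bands $\sigma\le\ell_u<\kappa\sigma$, with $\sigma=1,\kappa,\kappa^2,\dots$. There are at most $1+\log B/\log\kappa$ bands. Within a band, $\delta_u<k\sigma/4$. Group its users by $\alpha_u$ into consecutive bins of length $k\sigma/2$.

Let $I$ be the smallest interval of slots containing the sessions of one bin. Then $\Gamma(I)\le R(I)<3k\sigma/4$. So the bin has fewer than $k$ users, and their total viewing time is at most $\Gamma(I)\le R(I)$. Each point of link time lies in at most two of these intervals. A band therefore has total viewing time at most $2T\Phi$, and
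$$\frac\Psi2\le\left(4\kappa+2+\frac{2\log B}{\log\kappa}\right)\Phi=O\!\left(\frac{\log B}{\log\log B}\right)\Phi .$$

*Lower bound.* The schedule $\mathcal H(k,r)$ has $\Psi=k$. Fix a partition of $[T]$, and consider one of its intervals $I$, of length $x$. The contributions to $\Gamma(I)$ are bounded as follows.

- Users with $\ell_u\le x/k$ contribute at most $x$, because at most $k$ users are counted.
- At most $\lceil2\log_rk\rceil$ tiers have $x/k<r^i\le kx$, and each contributes at most $x$.
- A user with $\ell_u>kx$ contributes at most $x<\ell_u/k$.

Each user arrives in only one interval, so the contributions of the last kind total at most $T$ over the partition. Hence
$$\Phi\le2+\lceil2\log_rk\rceil .$$

Taking $r=2$ proves the second statement of the theorem. For the first, let $k$ be the largest integer with $k^{k-1}\le B$, and take $M=1$, $N=8k$ and $r=k$. Then $\Phi\le4$, while $\Psi=k=\Theta(\log B/\log\log B)$. ∎
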